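\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\noindent
{\Large\bf Sharp rates for maximal tail dependence\\[2mm] in exchangeable portfolios}

\vspace*{6mm}

\noindent\rule{\textwidth}{0.2mm}

\smallskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract.}
The maximal index of tail dependence of a copula can exceed the diagonal index even when the copula is symmetric. We determine the size of this gap when the risks belong to an exchangeable portfolio of size $n$. For two risks with a fixed diagonal index $\lambda\in(0,1)$, the largest gap among copulas whose maximal index exists has exact order $n^{-2}$, although along a sparse sequence of thresholds the gap can have order $n^{-1}$. When a tail copula exists, we find the largest gap up to absolute constants for all $n$ and $\lambda$, and show that its supremum over $\lambda$ is $(2n)^{-1}\{1-(1+o(1))\log\log n/\log n\}$. For $d\ge3$ of the risks, again with a tail copula, the largest gap has exact order $(d/n)^2$, uniformly in $d\le n$. All lower bounds come from explicit shock models.

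\noindent\rule{\textwidth}{0.2mm}

\section{Introduction}

Loans of one rating grade and policies of one tariff class are commonly modelled as exchangeable risks (cf., e.g., McNeil et al., 2005). The tendency of two such risks, with copula $C$, to be extreme together is usually reported through the index
\[
\lambda_L:=\lim_{u\downarrow0}\frac{C(u,u)}{u}.
\]
Furman et al.\ (2015) pointed out that the square $[0,u]^2$ may carry less probability than another rectangle of the same area. They proposed to work with
\begin{equation}\label{pistar}
\Pi^*(u):=\max_{u^2\le x\le1}C(x,u^2/x)
\qquad\textrm{and}\qquad
\lambda_L^*:=\lim_{u\downarrow0}\frac{\Pi^*(u)}{u}.
\end{equation}
A choice of maximizers $x=\varphi^*(u)$ for which $(\varphi^*(u),u^2/\varphi^*(u))$ tends to the origin is called a function of maximal dependence, and the resulting curve is a path of maximal dependence. By mixing two Marshall-Olkin copulas, they showed that symmetry of $C$ does not force this path onto the diagonal.

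Two risks taken from a large exchangeable portfolio are constrained by much more than the symmetry of their own copula. We therefore ask how large the gap $\lambda_L^*-\lambda_L$ can be when the portfolio has $n$ members. The gap vanishes in infinite portfolios, and the finite de Finetti theorem of Diaconis and Freedman (1980) suggests the rate $1/n$. That theorem bounds absolute errors, however, and it gives no information after division by $u\downarrow0$.

It turns out that the gap is usually much smaller. For each fixed value of $\lambda_L$ in $(0,1)$, the largest possible gap has order $n^{-2}$, provided only that $\lambda_L^*$ exists. This cannot be seen at any single threshold, where a gap of order $1/n$ is possible. The obstruction is that a portfolio cannot sustain such a gap at all thresholds. The rate $1/n$ returns, with the sharp constant $1/2$, when $\lambda_L$ is allowed to decrease with $n$. For three or more risks with a tail copula, even this exception disappears.

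Section \ref{sec-main} states the results for two risks and relates them to earlier work, and Section \ref{sec-num} gives some numerical values. The shock models behind the lower bounds are built in Section \ref{sec-ex}. Section \ref{sec-d} treats larger groups of risks, and Section \ref{sec-end} lists what remains open. The theorems are proved in Appendix \ref{app}.

\section{Extendible copulas and their indices}\label{sec-main}

\begin{definition}\rm
Let $2\le d\le n$. A $d$-variate copula is $n$-extendible if it is the distribution function of $(U_1,\dots,U_d)$ for an exchangeable vector $(U_1,\dots,U_n)$ with uniform marginals.
\end{definition}

The $n$-extendible copulas form a convex class that contains the independence copula $C^\perp$. In this section $d=2$, so that the $2$-extendible copulas are the symmetric ones. The following example explains why we study $\lambda_L^*$ rather than the tail orders $\kappa_L$ and $\kappa_L^*$, which are the exponents of regular variation of $C(u,u)$ and $\Pi^*(u)$.

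\begin{example}\label{ex-dilute}\rm
Choose two of the $n$ risks at random, couple them by a symmetric copula $C_0$, and draw all the others independently. The copula of $(U_1,U_2)$ is $pC_0+(1-p)C^\perp$ with $p=1/\binom n2$, and it has the same paths of maximal dependence as $C_0$. If $C_0$ is the Marshall-Olkin mixture of Furman et al.\ (2015, Section 4.2) with parameters $0<a<b<1$, then $\kappa_L=2-a$ and $\kappa_L^*=2-2ab/(a+b)$ for every $n$. The gap between the tail orders thus need not shrink as the portfolio grows.
\end{example}

We write $\underline\lambda_L^*$ and $\overline\lambda{}_L^*$ for the lower and upper limits of $\Pi^*(u)/u$ when $u\downarrow0$. We first record what can happen at individual thresholds.

\begin{proposition}\label{prop-one}
If $C$ is $n$-extendible and $\lambda_L=\lambda$, then
\begin{equation}\label{one}
\overline\lambda{}_L^*\le\sqrt{\lambda^2+\frac{\lambda(1-\lambda)}{n}}\le\lambda+\frac{1-\lambda}{2n}.
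\end{equation}
The first bound is attained whenever $(n-1)\lambda\in\{1,\dots,n-2\}$. For every fixed $\lambda\in(0,1)$, the second bound is attained up to an error $O(n^{-2})$.
\end{proposition}

The lower limit, and hence $\lambda_L^*$ whenever it exists, obeys a much stronger bound. Throughout, $L:=\log(1/\lambda)$.

\begin{theorem}\label{th-fixed}
Let $n\ge2$ and $\lambda\in(0,1)$. Every $n$-extendible copula with $\lambda_L=\lambda$ satisfies
\begin{equation}\label{fixed}
\underline\lambda_L^*-\lambda\le\frac{5000\,(1+L)^2}{\lambda^3n^2}.
\end{equation}
There is an $n$-extendible copula with $\lambda_L=\lambda$ for which $\lambda_L^*$ exists and $\lambda_L^*-\lambda\ge\lambda L^2/(8n^2)$.
\end{theorem}

Theorem \ref{th-fixed} allows the path of maximal dependence to bend and jump arbitrarily. We obtain the sharp dependence on $\lambda$ under the standard assumption that the tail copula $\Lambda(x,y):=\lim_{u\downarrow0}C(ux,uy)/u$ exists for all $x,y>0$. If $\Lambda\not\equiv0$, then by Theorem 1 of Koike et al.\ (2026a) a function of maximal dependence and the index $\lambda_L^*$ exist, and
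\begin{equation}\label{mtcm}
\lambda_L^*=\max_{b>0}\Lambda(b,1/b).
\end{equation}
If $\Lambda\equiv0$, then (\ref{mtcm}) holds by (\ref{one}). Let $G_n(\lambda)$ be the supremum of $\lambda_L^*-\lambda_L$ over all $n$-extendible copulas that have a tail copula and satisfy $\lambda_L=\lambda$.

\begin{theorem}\label{th-profile}
For all $n\ge2$ and $\lambda\in(0,1)$,
\begin{equation}\label{profile}
G_n(\lambda)\asymp\min\left\{\sqrt{\frac\lambda n},\ \frac1n,\ \frac{L^2}{\lambda n^2}\right\},
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. Moreover, if $C$ is $n$-extendible, has a tail copula and satisfies $\lambda_L=\lambda$, then for each of its functions of maximal dependence,
\begin{equation}\label{path}
\limsup_{u\downarrow0}\left|\log\frac{\varphi^*(u)}{u}\right|\le s_n:=\frac{9L^2}{\lambda(1-\lambda)(n-1)},
\qquad\textrm{and}\qquad
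\lambda_L^*-\lambda\le\frac{s_n}{4(n-1)}.
\end{equation}
For fixed $\lambda$, the order $1/n$ in the bound on $\varphi^*$ cannot be improved.
\end{theorem}

Thus, in contrast with Example \ref{ex-dilute}, a fixed positive amount of tail dependence pulls the path itself towards the diagonal. For the least favourable value of $\lambda$ we can identify both the constant and the second-order term.

\begin{theorem}\label{th-worst}
When $n\to\infty$,
\[
G_n:=\sup_{0\le\lambda\le1}G_n(\lambda)=\frac1{2n}\left(1-(1+o(1))\frac{\log\log n}{\log n}\right).
\]
\end{theorem}

In view of (\ref{one}), the first-order term $1/(2n)$ is unchanged if we drop the assumption of a tail copula and ask only that $\lambda_L$ and $\lambda_L^*$ exist.

We end this section with the earlier work closest to ours. The right-hand side of (\ref{mtcm}) is the maximal tail concordance measure of Koike et al.\ (2023). The diagonal is known to be maximal in several families: for certain Archimedean copulas (Furman et al., 2015), for positively correlated Gaussian copulas (Furman et al., 2016), and, at the level of tail copulas, for bivariate $t$-copulas (Koike et al., 2026a) and exchangeable Archimax copulas with regularly varying, completely monotone generators (Koike et al., 2026b). Proposition 2 of the last paper confines the maximizers in (\ref{mtcm}) to $[\lambda_L^*,1/\lambda_L^*]$ and shows that this is optimal among all copulas. Bound (\ref{path}) shrinks this interval to a length of order $1/n$. We are not aware of earlier bounds on the gap or on the path in terms of the size of the portfolio.

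The inequality $C(x,y)^2\le C(x,x)C(y,y)$ for infinite portfolios is a classical consequence of positive definiteness (cf.\ Shaked, 1977; see Mai, 2020, for a survey of extendibility), and the proof of (\ref{one}) is a finite version of that argument. Rates of order $(d/n)^2$ are known for the relative entropy in de Finetti's theorem on a fixed finite alphabet (Stam, 1978; Gavalakis et al., 2024). Like the variation distance, that quantity does not control limits such as (\ref{pistar}).

\section{Numerical illustration}\label{sec-num}

Table \ref{tbl} compares the two rates when $\lambda=0.2$. The second and third columns enclose $G_n(0.2)$, and they fall by a factor of about $100$ when $n$ grows tenfold. The last column is the largest possible value of $\overline\lambda{}_L^*-\lambda$, which falls by a factor of about $10$.

\begin{table}[h!]
\centering
\caption{Gaps for $\lambda=0.2$, rounded to two significant digits.}\label{tbl}\medskip
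\begin{tabular}{r|c|c|c}
\hline\hline
$n$ & Example (\ref{geo-gap}) & Bound (\ref{path}) & Sparse thresholds (\ref{one})\\
\hline
$21$ & $4.1\times10^{-3}$ & $9.1\times10^{-2}$ & $1.8\times10^{-2}$\\
$101$ & $2.3\times10^{-4}$ & $3.6\times10^{-3}$ & $3.9\times10^{-3}$\\
$1001$ & $2.5\times10^{-6}$ & $3.6\times10^{-5}$ & $4.0\times10^{-4}$\\
$10001$ & $2.5\times10^{-8}$ & $3.6\times10^{-7}$ & $4.0\times10^{-5}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec-ex}

Most of our examples use the spectral construction of de Haan (1984). Let $(W_1,\dots,W_n)$ be an exchangeable vector of non-negative \emph{loadings} with $0<\E W_1<\infty$. Attach independent copies $W^{(k)}$ of this vector to the points $T_k$ of a Poisson process on $(0,\infty)$ with rate $1/\E W_1$, and put $Y_i=\inf_kT_k/W_i^{(k)}$. For every non-empty set $S$ of indices,
\[
\Prob[Y_i>y_i\textrm{ for all }i\in S]=\exp\Big(-\E\big[\max_{i\in S}y_iW_i\big]\big/\E W_1\Big).
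\]
The variables $U_i=1-e^{-Y_i}$ are therefore uniform and exchangeable. By inclusion-exclusion, $(U_1,\dots,U_d)$ has the tail copula
\begin{equation}\label{load}
\Lambda(x_1,\dots,x_d)=\E\big[\min_{i\le d}x_iW_i\big]\big/\E W_1 .
\end{equation}

\subsection{Geometric loadings}\label{sub-geo}

For $s>0$, let the loadings be a uniform random permutation of $e^{-2sk}$, $0\le k\le n-1$. Any two of them differ by a factor of at least $e^{2s}$. Hence $\min(e^{-s}W_1,e^sW_2)$ is the smaller loading multiplied by $e^{-s}$ or $e^s$, with equal probabilities, and
\[
\Lambda(e^{-s},e^s)=\gamma(s)\cosh s,
\qquad
\gamma(s):=\Lambda(1,1)=\frac{2}{n-1}\,\frac{\sum_{k=0}^{n-1}ke^{-2sk}}{\sum_{k=0}^{n-1}e^{-2sk}}.
\]
The function $\gamma$ is continuous, with $\gamma(0+)=1$ and $\gamma(\infty)=0$. For each $\lambda\in(0,1)$ we can thus choose $s=s(\lambda)$ with $\gamma(s)=\lambda$. Since (\ref{load}) gives $\gamma(s)\ge e^{-2sn}$, we have $s(\lambda)\ge L/(2n)$, and so
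\begin{equation}\label{geo-gap}
\lambda_L^*-\lambda\ge g(\lambda):=\lambda\big(\cosh s(\lambda)-1\big)\ge\frac{\lambda L^2}{8n^2}.
\end{equation}
This is the example required in Theorem \ref{th-fixed}.

\subsection{Independent loadings}\label{sub-flat}

The next model supplies tail dependence at very little cost to off-diagonal rectangles. It is responsible for the factor $L^2$ in (\ref{profile}) when $\lambda$ is small, and it imitates the familiar near-extremizers $z^{-1/2}$ of Hardy's inequality. For $L\ge2$, put
\[
\psi(t)=\begin{cases}e^{t/2}&\textrm{when }t\le0,\\ \frac12\big(L-|t-L+2|\big)_+&\textrm{when }t\ge0.\end{cases}
\]
The function $z^{-1/2}\psi(\log z)$ is continuous and non-increasing, equals $1$ for $z\le1$, and vanishes for $z\ge e^{2L-2}$. Let the loadings be independent with this survival function. With norms taken in $L^2(\mathbf R)$,
\[
\E\min(e^{-s}W_1,e^sW_2)=\int\psi(t+s)\psi(t-s)\,dt
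=\|\psi\|^2-\tfrac12\|\psi(\cdot+s)-\psi(\cdot-s)\|^2,
\]
which is at least $\|\psi\|^2-2s^2\|\psi'\|^2$. We have $\|\psi'\|^2\le L/2$. Since $\psi(t)\ge\frac12(L-|t-L+2|)_+$ on the whole line, we also have $\|\psi\|^2\ge L^3/6\ge1$. Finally, $\E W_1=\int\psi(t)e^{t/2}dt\le\|\psi\|e^{L-1}$. The tail copula $\Lambda^\circ$ of this model therefore satisfies
\begin{equation}\label{flat}
\lambda^\circ:=\Lambda^\circ(1,1)\ge e^{1-L}=e\lambda,
\qquad
\Lambda^\circ(e^{-s},e^s)\ge\lambda^\circ\Big(1-\frac{6s^2}{L^2}\Big)\quad\textrm{for all }s\ge0.
\end{equation}

\subsection{Cascading loadings}\label{sub-cascade}

Let $b\in(0,1)$, and let $1\le m_0\le m_1\le\dots\le n$ be an infinite sequence of integers; set $m_{-1}=0$. Form a list $w_1,\dots,w_n$ in which $m_k-m_{k-1}$ entries equal $b^{2k}$ for each $k\ge0$, and any remaining entries are zero. Let the loadings be a uniform random permutation of this list.

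For $z\in(b^{2k+2},b^{2k}]$, there are $m_k$ indices with $w_i\ge z$. The numbers of ordered pairs $i\ne j$ with $\min(w_i,w_j)\ge z$ and with $\min(w_i,w_j/b^2)\ge z$ are $m_k(m_k-1)$ and $m_k(m_{k+1}-1)$, respectively. Integrating over $z$ and using (\ref{load}), we obtain
\begin{equation}\label{R}
(n-1)\big(\Lambda(b,1/b)-\Lambda(1,1)\big)=R_b(m):=
\frac{\sum_{k\ge0}b^{2k}m_k\big\{b(m_{k+1}-1)-(m_k-1)\big\}}{\sum_{k\ge0}b^{2k}m_k}.
\end{equation}
We show in the Appendix that these models are extremal: for every $n\ge2$,
\begin{equation}\label{var}
(n-1)G_n=\sup_{b,m}R_b(m).
\end{equation}

\subsection{Two-stage shocks}\label{sub-two}

Our last bivariate model attains the first bound in (\ref{one}). Suppose that $m:=1+(n-1)\lambda$ is an integer between $2$ and $n-1$, and put
\[
q=\frac{m(m-1)}{n(n-1)}=\frac{\lambda m}{n},\qquad y_j=\frac1{n\,j!},\qquad x_j=y_{j+1}+q(y_j-y_{j+1}),\qquad j\ge1.
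\]
The shocks are mutually exclusive, and shock $j$ has probability $\lambda(y_j-y_{j+1})$. Under this shock, $m$ randomly chosen risks share one value, uniform on $(y_{j+1},x_j)$, and the others share a second value, uniform on $(x_j,y_j)$.

The marginal densities contributed on these two intervals are $1$ and $\lambda(1-m/n)/(1-q)\le1$. Each marginal thus lacks a mass $(1-\lambda)/n$ on $(0,1/n)$. We supply it on $n$ further disjoint events, on each of which only one risk lies below $1/n$. The total probability used is $\lambda/n+1-\lambda\le1$. All values not yet specified, including those on the remaining event, are independent and uniform on $(1/n,1)$. The resulting vector is exchangeable and has uniform marginals.

Under shock $j$, the variable $\max(U_1,U_2)$ equals the first value with probability $q$, and so it is uniform on $(y_{j+1},y_j)$. Consequently, $C(u,u)=\lambda u$ for $u\le1/n$. On the other hand,
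\[
\frac{C(x_j,y_j)}{\sqrt{x_jy_j}}\ge\frac{q(y_j-y_{j+1})}{\sqrt{x_jy_j}}\longrightarrow\sqrt q=\sqrt{\lambda^2+\frac{\lambda(1-\lambda)}n}
\quad\textrm{when}\quad j\to\infty.
\]

\section{Groups of three or more risks}\label{sec-d}

For a $d$-variate copula with tail copula $\Lambda(\mathbf x)=\lim_{u\downarrow0}C(u\mathbf x)/u$, Koike et al.\ (2026b) extend (\ref{mtcm}) by setting
\[
\lambda_L^*:=\sup\{\Lambda(\mathbf b):\ b_i>0,\ b_1\cdots b_d=1\},\qquad\lambda_L:=\Lambda(1,\dots,1).
\]
Let $G_{n,d}$ be the supremum of $\lambda_L^*-\lambda_L$ over all $n$-extendible $d$-variate copulas that have a tail copula. No restriction is placed on $\lambda_L$.

\begin{theorem}\label{th-d}
For all $3\le d\le n$,
\[
10^{-6}\Big(\frac dn\Big)^2\le G_{n,d}\le\min\bigg\{1,\Big(\frac d{n-d+1}\Big)^2\bigg\}\le4\Big(\frac dn\Big)^2 .
\]
\end{theorem}

Two consequences deserve mention. First, the worst gap is not monotone in the size of the group: it is asymptotic to $1/(2n)$ for pairs, is at most $9/(n-2)^2$ for triples, and regains the order $1/n$ only when $d$ has order $\sqrt n$. Second, $G_{n,d}\to0$ if and only if $d/n\to0$. By comparison, the bound $d(d-1)/n$ of Diaconis and Freedman (1980) on the variation distance to a mixture of i.i.d.\ laws is small only when $d/\sqrt n$ is small.

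\section{Concluding notes}\label{sec-end}

The maximal index improves on the diagonal one in some exchangeable portfolio of every finite size, and we have found the order of the largest possible improvement. Three matters are not settled here. Without a tail copula, the two bounds in Theorem \ref{th-fixed} agree in $n$ but not in $\lambda$, so we do not know whether oscillating paths can beat (\ref{profile}). The upper bound in Theorem \ref{th-d} uses the tail copula, and we have not extended it to arbitrary paths. Lastly, we have made no attempt to optimize the constants in Theorems \ref{th-fixed}, \ref{th-profile} and \ref{th-d}. It would be interesting to know whether $n^2G_n(\lambda)$ and, for $d\ge3$, $n^2G_{n,d}$ converge, and to what.

\section*{References}
\def\hang{\par\smallskip\hangindent=\parindent\noindent}

\hang
\textsc{de Haan, L.} (1984) A spectral representation for max-stable processes. \textit{Annals of Probability} 12, 1194--1204.

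\hang
\textsc{Diaconis, P. and Freedman, D.} (1980) Finite exchangeable sequences. \textit{Annals of Probability} 8, 745--764.

\hang
\textsc{Furman, E., Kuznetsov, A., Su, J. and Zitikis, R.} (2016) Tail dependence of the Gaussian copula revisited. \textit{Insurance: Mathematics and Economics} 69, 97--103.

\hang
\textsc{Furman, E., Su, J. and Zitikis, R.} (2015) Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678. arXiv:1405.1326.

\hang
\textsc{Gavalakis, L., Johnson, O. and Kontoyiannis, I.} (2024) Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026a) Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026b) Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\hang
\textsc{Koike, T., Kato, S. and Hofert, M.} (2023) Measuring non-exchangeable tail dependence using tail copulas. \textit{ASTIN Bulletin} 53, 466--487.

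\hang
\textsc{Mai, J.-F.} (2020) The infinite extendibility problem for exchangeable real-valued random vectors. \textit{Probability Surveys} 17, 677--753.

\hang
\textsc{McNeil, A.J., Frey, R. and Embrechts, P.} (2005) \textit{Quantitative Risk Management.} Princeton University Press, Princeton.

\hang
\textsc{Shaked, M.} (1977) A concept of positive dependence for exchangeable random variables. \textit{Annals of Statistics} 5, 505--515.

\hang
\textsc{Shisha, O. and Mond, B.} (1967) Bounds on differences of means. In: \textit{Inequalities} (ed.\ O. Shisha), pp.\ 293--308. Academic Press, New York.

\hang
\textsc{Stam, A.J.} (1978) Distance between sampling with and without replacement. \textit{Statistica Neerlandica} 32, 81--91.

\appendix
\section{Appendix: proofs}\label{app}

Given an exchangeable extension $(U_1,\dots,U_n)$ of $C$, let $N(x)$ be the number of indices with $U_i\le x$. In the bivariate case, counting ordered pairs gives
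\begin{equation}\label{count}
\E N(x)=nx,\qquad \E\big[N(x)(N(y)-1)\big]=n(n-1)C(x,y),\qquad 0\le x\le y\le1.
\end{equation}
For $t\le0$, put $X_t=N(e^t)/n$ and $f_t=e^{-t/2}X_t$. From now on, $\|\cdot\|$ is the norm of $L^2(\Prob)$. If $\lambda_L=\lambda$, then (\ref{count}) shows that $\|f_t\|^2\to\lambda+(1-\lambda)/n$ when $t\to-\infty$, and that
\begin{equation}\label{dist}
\|f_{t+s}-f_{t-s}\|^2=\frac{2(n-1)}n\left(\lambda-\frac{C(e^{t-s},e^{t+s})}{e^t}+\frac{1-e^{-s}}{n-1}\right)+o(1),
\end{equation}
uniformly for $s$ in bounded subsets of $[0,\infty)$.

\begin{proof}[Proof of Proposition \ref{prop-one}]
In (\ref{count}) we may replace $N(y)-1$ by its positive part. For integers $0\le m\le n$ we have $(m-1)_+^2\le(1-1/n)m(m-1)$. The Cauchy-Schwarz inequality therefore gives
\[
C(x,y)^2\le C(y,y)\,\frac{(n-1)C(x,x)+x}{n},\qquad x\le y.
\]
Let $xy=u^2$ and $\varepsilon>0$. If $x\le\varepsilon u$, then $C(x,y)/u\le\varepsilon$. Otherwise $x\le y\le u/\varepsilon$, and the last display yields $(C(x,y)/u)^2\le\lambda((n-1)\lambda+1)/n+o(1)$, uniformly in such $x$. This proves the first bound in (\ref{one}). The second is the inequality between geometric and arithmetic means.

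Attainment was shown in Section \ref{sub-two}. For a general $\lambda\in(0,1)$ and large $n$, use that model with $\lambda'=\lceil(n-1)\lambda\rceil/(n-1)$ and mix it, with weight $\lambda/\lambda'$, with $C^\perp$. The mixture has $\lambda_L=\lambda$ and
\[
\overline\lambda{}_L^*=\lambda\sqrt{1+\frac{1-\lambda'}{n\lambda'}}=\lambda+\frac{1-\lambda}{2n}+O(n^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-fixed}]
The example is (\ref{geo-gap}), so we only need to prove (\ref{fixed}). We shall see that a large gap forces $X_t$ to grow like $e^{t/2}$ across each interval of a long chain, which is incompatible with $X_t\le1$.

\smallskip\noindent\textit{Step 1: a chain of intervals.}
We may assume that $\underline\lambda_L^*>\lambda$. Fix $0<\varepsilon<\underline\lambda_L^*-\lambda$ and put $v=1/(2n\sqrt\varepsilon)$. By symmetry, for every $t<0$ there is $s\ge0$ with $\Pi^*(e^t)=C(e^{t-s},e^{t+s})$. When $t$ is sufficiently negative, this value exceeds $\lambda e^t$. It is at most $e^{t-s}$, and so $s<L$. Since $2(n-1)/n\ge1$, equation (\ref{dist}) gives, for all $t$ not exceeding some $t_0<-L$,
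\begin{equation}\label{loop}
\|f_{t+s}-f_{t-s}\|^2\le\frac{2s}{n}-\varepsilon\le(2sv)^2 .
\end{equation}
In particular $s>0$. We also take $t_0$ so small that $\|f_t\|^2\ge\lambda$ for $t\le t_0$.

Let $T=2\log(8/\lambda^2)$. The open intervals $(t-s,t+s)$ with $t\in[t_0-T,t_0]$ cover $[t_0-T,t_0]$. Take a minimal finite subcover $(a_k,b_k)$, $0\le k\le K$, ordered by left end-points. Minimality gives $a_{k+1}<b_k$ and $b_k\le a_{k+2}$ whenever these indices exist. No point lies in three of the intervals, and so their lengths $\sigma_k=b_k-a_k$ satisfy
\[
T<S:=\sum_{k=0}^K\sigma_k\le2(T+2L)\le12(1+L).
\]
By (\ref{loop}), we have $\|f_{b_k}-f_{a_k}\|\le v\sigma_k$.

\smallskip\noindent\textit{Step 2: a pathwise bound.}
We claim that, on the event $A=\{X_{a_0}\ge\lambda/2\}$,
\begin{equation}\label{pathwise}
\sum_{k=0}^K|f_{b_k}-f_{a_k}|\ge\frac\lambda8f_{a_0}.
\end{equation}
Put $\xi_k=|f_{b_k}-f_{a_k}|/f_{a_k}$ and $P_k=\prod_{j<k}X_{b_j}/X_{a_j}$. Set $a_{K+1}=0$, so that $X_{a_{K+1}}=1$. The process $X$ is non-decreasing and bounded by $1$. Using $X_{b_j}\le X_{a_{j+2}}$ for $j\le k-2$ and $X_{b_{k-1}}\le1$, we obtain by telescoping
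\begin{equation}\label{Pup}
P_k\le X_{a_k}/X_{a_0}^2,\qquad0\le k\le K+1.
\end{equation}
In the other direction, $X_{b_j}/X_{a_j}\ge e^{\sigma_j/2}(1-\xi_j)$, and thus
\begin{equation}\label{Plow}
P_k\ge\frac12\exp\Big(\frac12\sum_{j<k}\sigma_j\Big)\qquad\textrm{whenever}\quad\sum_{j<k}\xi_j\le\frac12 .
\end{equation}
The condition in (\ref{Plow}) fails for $k=K+1$, because otherwise $4/\lambda^2=e^{T/2}/2<P_{K+1}\le4/\lambda^2$. Let $k^*$ be the first index with $\sum_{j\le k^*}\xi_j>1/2$. For $k\le k^*$ both (\ref{Pup}) and (\ref{Plow}) apply, and $\sum_{j<k}\sigma_j\ge a_k-a_0$. Hence
\[
f_{a_k}\ge e^{-a_k/2}X_{a_0}^2P_k\ge\tfrac12X_{a_0}f_{a_0}\ge\tfrac14\lambda f_{a_0}.
\]
Multiplying by $\xi_k$ and summing over $k\le k^*$ proves (\ref{pathwise}).

\smallskip\noindent\textit{Step 3: taking norms.}
We have $\E[f_{a_0}^2\mathbf 1_{A^c}]\le(\lambda/2)e^{-a_0}\E X_{a_0}=\lambda/2$, and so $\|f_{a_0}\mathbf 1_A\|^2\ge\lambda/2$. Minkowski's inequality and (\ref{pathwise}) give $vS\ge(\lambda/8)\sqrt{\lambda/2}$. Therefore
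\[
\varepsilon=\frac1{4n^2v^2}\le\frac{32S^2}{\lambda^3n^2}\le\frac{4608\,(1+L)^2}{\lambda^3n^2},
\]
and (\ref{fixed}) follows on letting $\varepsilon\uparrow\underline\lambda_L^*-\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-profile}]
\textit{Upper bounds.} Proposition \ref{prop-one} shows that $G_n(\lambda)\le\sqrt{\lambda/n}$ and $G_n(\lambda)\le1/(2n)$. For the third bound, write $\Lambda_s=\Lambda(e^{-s},e^s)$ and
\[
D(s)=\lambda-\Lambda_s+\frac{1-e^{-s}}{n-1},\qquad s\ge0.
\]
Equation (\ref{dist}) and the triangle inequality give $D(ks)\le k^2D(s)$ for all integers $k\ge1$. Suppose that $s>0$ and $\Lambda_s\ge\lambda$. Then $s\le L$ because $\Lambda_s\le e^{-s}$. For $k=\lceil2L/s\rceil\le3L/s$ we have $D(ks)\ge\lambda-e^{-ks}\ge\lambda(1-\lambda)$. Consequently,
\[
0\le\Lambda_s-\lambda\le\frac s{n-1}-\frac{\lambda(1-\lambda)s^2}{9L^2}=\frac{s}{n-1}\Big(1-\frac s{s_n}\Big).
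\]
Hence $s\le s_n$, and (\ref{mtcm}) yields $\lambda_L^*-\lambda\le s_n/(4(n-1))$. When $\lambda\le1/2$, this is at most $18L^2/(\lambda n^2)$.

Since $\Lambda$ is symmetric and two-increasing, we have $2\Lambda(x,y)\le\Lambda(x,x)+\Lambda(y,y)$, and so
\begin{equation}\label{cosh}
\Lambda_s\le\lambda\cosh s.
\end{equation}
When $\lambda>1/2$, the inequality $L\le(1-\lambda)/\lambda$ gives $s_n\le72L/n$. Every $s$ as above also satisfies $s\le L<1$, and so $\Lambda_s-\lambda\le s^2\le(72L/n)^2$ by (\ref{cosh}). The upper bound in (\ref{profile}) follows.

\smallskip\noindent\textit{The path.} Both $\varphi^*(u)$ and $u^2/\varphi^*(u)$ are at least $\Pi^*(u)$, so the ratio $\varphi^*(u)/u$ eventually stays in a compact subset of $(0,\infty)$. Copulas are Lipschitz, which makes the convergence to $\Lambda$ locally uniform. Every limit point of the ratio is therefore a maximizer $e^{\pm s}$ in (\ref{mtcm}), and we have just seen that $s\le s_n$. This completes the proof of (\ref{path}). In the model of Section \ref{sub-geo}, bound (\ref{cosh}) shows that every maximizer has $s\ge s(\lambda)\ge L/(2n)$, so the order $1/n$ is attained.

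\smallskip\noindent\textit{Lower bound.} When $L\le5$, bound (\ref{geo-gap}) gives $G_n(\lambda)\ge e^{-10}L^2/(8\lambda n^2)$, which suffices. For $L>5$, we first show that the function $g$ in (\ref{geo-gap}) satisfies
\begin{equation}\label{g}
g(\mu)\ge\frac1{150}\min\Big\{\sqrt{\frac\mu n},\ \frac1{\mu n^2}\Big\},\qquad0<\mu\le1/e.
\end{equation}
Let $s=s(\mu)$. The number $(n-1)\mu/2$ is the mean of the distribution on $\{0,\dots,n-1\}$ with weights proportional to $e^{-2sj}$. Conditioning on $\{0,\dots,k\}$ does not increase this mean, and so
\[
(n-1)\mu\ge ke^{-2sk},\qquad1\le k\le n-1.
\]
The choice $k=\lceil e(n-1)\mu\rceil$ gives $s\ge1/(2k)\ge1/(8\max\{1,n\mu\})$. If $n\mu\ge1$, then $g(\mu)\ge\mu s^2/2\ge1/(128\mu n^2)$. If $n\mu\le1$, then $s\ge1/8$, and the choice $k=1$ gives $e^s\ge(n\mu)^{-1/2}$. In this case $g(\mu)=\frac12\mu e^s(1-e^{-s})^2\ge\sqrt{\mu/n}/150$. This proves (\ref{g}).

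Now take any $\mu$ in the interval $J=[48\lambda/L^2,\,2\lambda]$, which is non-empty and lies in $(0,1/e)$. Mix three copulas: that of Section \ref{sub-geo} with $s=s(\mu)$ and weight $1/2$; that of Section \ref{sub-flat} with weight $(\lambda-\mu/2)/\lambda^\circ\in[0,1/e]$; and $C^\perp$ with the remaining weight. The mixture has $\lambda_L=\lambda$, and (\ref{flat}) gives
\[
\Lambda_s-\lambda\ge\frac{g(\mu)}2-\frac{6\lambda s^2}{L^2}\ge\frac{g(\mu)}2-\frac{\mu s^2}8\ge\frac{g(\mu)}4 .
\]
Let $\mu$ be the point of $J$ nearest to $1/n$. According as $1/n$ lies above, inside or below $J$, the minimum in (\ref{g}) equals $\sqrt{2\lambda/n}$, $1/n$ or $L^2/(48\lambda n^2)$. The lower bound in (\ref{profile}) follows in each case.
\end{proof}

\begin{proof}[Proof of equation (\ref{var}) and Theorem \ref{th-worst}]
Let $\theta=\sup_{b,m}R_b(m)$, which is at most $n$. Equation (\ref{R}) gives $(n-1)G_n\ge\theta$. Conversely, let $C$ be $n$-extendible with tail copula $\Lambda$. Fix $b\in(0,1)$ and an integer $M\ge1$. Put $x_k=b^{2(M-k)}$ and $m_k=N(x_k)$ for $k\ge0$, so that $m_k=n$ for $k\ge M$. Deleting initial zeros from this sequence does not change the ratio in (\ref{R}). Hence, for every outcome,
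\[
\sum_{k\ge0}\frac{m_k\{b(m_{k+1}-1)-(m_k-1)\}}{nx_k}\le\theta\sum_{k\ge0}\frac{m_k}{nx_k}.
\]
On each side, the terms with $k\ge M$ have a finite sum that does not depend on $M$. Taking expectations and using (\ref{count}), we get
\[
(n-1)\sum_{k=0}^{M-1}\left(\frac{C(x_k,x_{k+1})}{\sqrt{x_kx_{k+1}}}-\frac{C(x_k,x_k)}{x_k}\right)\le\theta M+O(1).
\]
Dividing by $M$ and letting $M\to\infty$ gives $(n-1)(\Lambda(b,1/b)-\lambda_L)\le\theta$. By the symmetry and continuity of $\Lambda$, this proves (\ref{var}).

To evaluate $\theta$, put $\alpha_k=b^km_k$ and $\delta_k=\alpha_k-\alpha_{k-1}$, with $\alpha_{-1}=0$. All sums below run over $k\ge0$ unless stated otherwise. The denominator of $R_b(m)$ is $\sum b^k\alpha_k=(1-b)^{-1}\sum b^k\delta_k$. The numerator is
\[
\sum\big(\alpha_k\alpha_{k+1}-\alpha_k^2+(1-b)b^k\alpha_k\big)=\sum b^k\delta_k-\frac12\sum\delta_k^2 .
\]
Therefore
\begin{equation}\label{energy}
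2R_b(m)=(1-b)\left(2-\frac{\sum\delta_k^2}{\sum b^k\delta_k}\right).
\end{equation}
Let $\eta=\log\log n/\log n$. Since $1/n=o(\eta)$, it remains to show that $2\theta=1-(1+o(1))\eta$.

\smallskip\noindent\textit{Lower bound.} Let $K$ be the largest integer for which $B:=K\lceil\log K\rceil$ satisfies $B^K\le n$. Then $K\sim1/\eta$. Take $b=1/B$, and set $m_k=B^k(1-k/K)$ for $k<K$ and $m_k=m_{K-1}$ for $k\ge K$. For large $n$, these are non-decreasing integers between $1$ and $n$. We have $\delta_0=1$, and the other $\delta_k$ lie in $[-1/K,0]$ and sum to $-1$. Thus $\sum\delta_k^2\le1+1/K$ and $\sum b^k\delta_k\ge1-b$. By (\ref{energy}),
\[
2\theta\ge1-2b-1/K=1-(1+o(1))\eta .
\]

\noindent\textit{Upper bound.} It is enough to consider $b$ and $m$ with $2R_b(m)\ge1-\eta$; all $o(1)$ terms below are uniform over these. Define $z\ge0$ by $z^2=\sum_{k\ge1}\delta_k^2/\delta_0^2$, and let $\beta=b/\sqrt{1-b^2}$. Since $\delta_0=m_0\ge1$, the Cauchy-Schwarz inequality gives
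\begin{equation}\label{ratio}
\frac{\sum\delta_k^2}{\sum b^k\delta_k}\ge\frac{1+z^2}{1+\beta z}\ge\frac1{1+\beta^2/4}\ge1-b^2 .
\end{equation}
Hence $2R_b(m)\le(1-b)(1+b^2)\le1-3b/4$, which forces $b\le4\eta/3$. It follows that
\[
K':=\left\lceil\frac{\log(n\log n)}{\log(1/b)}\right\rceil\le\frac{1+o(1)}{\eta}.
\]
We have $\alpha_{K'}\le nb^{K'}\le1/\log n$, whereas $\alpha_0\ge1$. Applying the Cauchy-Schwarz inequality to $\delta_1+\dots+\delta_{K'}$, we find that $K'z^2\ge(1-\alpha_{K'}/\alpha_0)^2=1-o(1)$. Thus $z^2\ge(1-o(1))\eta$, and $\beta=O(\eta)=o(z)$. The first inequality in (\ref{ratio}) now gives
\[
\frac{\sum\delta_k^2}{\sum b^k\delta_k}\ge\frac{1+z^2}{1+o(1)z^2}\ge1+(1-o(1))\eta,
\]
because $(1+y)/(1+cy)$ increases in $y\ge0$ when $0\le c<1$. By (\ref{energy}), $2R_b(m)\le1-(1-o(1))\eta$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-d}]
\textit{Upper bound.} For $1\le i\le d$ and $0\le m\le n$, put $r_i(m)=(m-i+1)_+/(n-i+1)$, so that $m/n=r_1(m)\ge\dots\ge r_d(m)$. Counting ordered $d$-tuples of distinct indices gives
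\begin{equation}\label{countd}
C(x_1,\dots,x_d)=\E\prod_{i=1}^dr_i(N(x_i)),\qquad x_1\le\dots\le x_d\le1.
\end{equation}

We use an inequality of Shisha and Mond (1967): the arithmetic mean $\mathsf A$ and the geometric mean $\mathsf G$ of numbers in $[p,q]\subset[0,\infty)$ satisfy $\mathsf A-\mathsf G\le(\sqrt q-\sqrt p)^2$. (This is trivial for $p=0$. For $p>0$, average the bound $y+pq/y\le p+q$ to get $\mathsf A+pq/\mathsf G\le p+q$, and use $\mathsf G+pq/\mathsf G\ge2\sqrt{pq}$.) With $F=m/n$, we have $r_1(m)-r_d(m)\le(d-1)(1-F)/(n-d+1)$. By the mean value theorem,
\begin{align}
\frac1d\sum_{i=1}^dr_i(m)^d-\prod_{i=1}^dr_i(m)
&\le\big(r_1(m)^{d/2}-r_d(m)^{d/2}\big)^2\notag\\
&\le\frac{d^2(d-1)^2F^{d-2}(1-F)^2}{4(n-d+1)^2}\le\frac{d^2}{(n-d+1)^2}\,F.\label{amgm}
\end{align}
The last step is the bound $F^{d-3}(1-F)^2\le4/(d-1)^2$, which is where $d\ge3$ is needed.

Put $h_i(x)=\E[r_i(N(x))^d]/x$, and note that $0\le h_i\le1$. Fix $0<b_1\le\dots\le b_d$ with product $1$, and let $u\le u_0:=1/b_d$. Equation (\ref{countd}) and the inequality between geometric and arithmetic means give the first of the following bounds, and (\ref{amgm}) gives the second:
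\[
\frac{C(u\mathbf b)}u\le\frac1d\sum_{i=1}^dh_i(ub_i),
\qquad
\frac1d\sum_{i=1}^dh_i(u)\le\frac{C(u,\dots,u)}u+\frac{d^2}{(n-d+1)^2}.
\]
Average both over $u\in[e^{-T}u_0,u_0]$ with respect to $du/(Tu)$. The averages of $h_i(ub_i)$ and $h_i(u)$ differ by at most $|\log b_i|/T$. Letting $T\to\infty$, we obtain $\Lambda(\mathbf b)\le\lambda_L+d^2/(n-d+1)^2$. By symmetry, the ordering of the $b_i$ is no restriction. We also have $\Lambda(\mathbf b)\le b_1\le1$. The last inequality of the theorem follows by treating $d\le n/2$ and $d>n/2$ separately.

\smallskip\noindent\textit{Lower bound.} Put $\varepsilon=d/n$, $B=60/\varepsilon$ and $\sigma=1/B$. Define the increasing concave function
\[
h(r)=\begin{cases}r/B&\textrm{when }0\le r\le B,\\2-B/r&\textrm{when }r\ge B,\end{cases}
\qquad\textrm{with}\qquad h'(r)=\sigma\min\{1,B^2/r^2\}.
\]
Let $w_r=e^{h(r)}\in[1,e^2]$ for $1\le r\le n$. In (\ref{load}) take $W_i=w_{\pi(i)}$, where $\pi$ is a uniform random permutation. Let $\mathbf b$ have $\lfloor d/2\rfloor$ coordinates equal to $e^{\sigma/2}$, as many equal to $e^{-\sigma/2}$, and one equal to $1$ if $d$ is odd. The product of the coordinates is $1$, and their arithmetic mean is at least $1+\frac23(\cosh(\sigma/2)-1)\ge1+\sigma^2/12$.

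Let $Q<Q'$ be the two smallest of $\pi(1),\dots,\pi(d)$, and let $I$ be the index with $\pi(I)=Q$. Then $I$ is uniform on $\{1,\dots,d\}$ and independent of $(Q,Q')$. Outside the event $H=\{h(Q')-h(Q)<\sigma\}$ we have $\min_{i\le d}b_iW_i=b_Iw_Q$. In all cases $\min_{i\le d}b_iW_i\ge e^{-\sigma/2}w_Q\ge b_Iw_Q-8\sigma$. Therefore
\begin{equation}\label{gapd}
\E\min_{i\le d}b_iW_i-\E\min_{i\le d}W_i\ge\frac{\sigma^2}{12}-8\sigma\,\Prob[H].
\end{equation}

By concavity, $h(Q')-h(Q)\ge(Q'-Q)h'(Q')$. The event $H$ thus implies that $Q'>B$ and $Q'-Q<(Q'/B)^2$. For integers $1\le j<r\le n$ with $r>B$,
\[
\Prob[Q=j,\,Q'=r]=\binom{n-r}{d-2}\Big/\binom nd\le\varepsilon^2\Big(1-\frac{r-2}{n-2}\Big)^{d-2}\le\varepsilon^2e^{-\varepsilon r/4},
\]
because $(d-2)/(n-2)\ge\varepsilon/3$ and $r-2\ge3r/4$. Furthermore, $(r/B)^2\le e^{2(r-B)/B}\le e^{\varepsilon(r-B)/20}$ and $\varepsilon B/4=15$. Consequently,
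\[
\Prob[H]\le\varepsilon^2e^{-15}\sum_{r>B}e^{-\varepsilon(r-B)/5}\le6\varepsilon e^{-15}=360e^{-15}\sigma<\frac{\sigma}{8000}.
\]
Since $\E W_1\le e^2$, equations (\ref{load}) and (\ref{gapd}) give
\[
\lambda_L^*-\lambda_L\ge e^{-2}\Big(\frac1{12}-\frac1{1000}\Big)\frac{\varepsilon^2}{3600}>10^{-6}\Big(\frac dn\Big)^2 .\qedhere
\]
\end{proof}

\end{document}
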